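\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp time regularity of the laws of McKean--Vlasov FBSDEs\\ with a Lipschitz decoupling field}
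\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We show that the marginal laws of a coupled McKean--Vlasov forward-backward stochastic differential equation (MV-FBSDE) are almost twice as regular in time as its paths, without any ellipticity. We consider a solution $(X,Y,Z)$ with a Lipschitz decoupling field. The coefficients are Lipschitz in the state variables and satisfy linear growth bounds, and $Z$ enters the forward equation only through its law. If the diffusion coefficient is $1/2$-H\"older in time, Lipschitz in the law of $(X,Y)$ and independent of the law of $Z$, then the law of $(X_t,Y_t)$ has Wasserstein modulus of continuity $h\sqrt{\log(1/h)}$ locally in $(0,T)$. A scalar uniformly elliptic equation attains this modulus. In mean square over a partition, the same modulus holds with no continuity of the coefficients in time or in the law. Consequently, the $L^2$-regularity of $Z$ persists for diffusion coefficients that are $1/2$-H\"older in time and depend only on the law of $(X,Y)$, in a $\gamma$-H\"older way with $\gamma>1/2$. It can fail for every $\gamma<1/2$.

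\section{Introduction}

This paper determines how fast the marginal laws of a coupled MV-FBSDE can move. Fix $T>0$ and a $d$-dimensional Brownian motion $W$. Let $(\cF_t)_{t\in[0,T]}$ be the completed filtration generated by $W$ and by a $\sigma$-algebra $\cF_0$ independent of $W$. For an $\cF_0$-measurable square integrable $\xi_0$, we study $\R^n\times\R^m\times\R^{m\times d}$-valued solutions $\Theta=(X,Y,Z)$ of
\begin{equation}\label{eq:mv}
\begin{aligned}
\dd X_t&=b(t,X_t,Y_t,\nu_t)\,\dd t+\sigma(t,X_t,Y_t,\nu_t)\,\dd W_t, & X_0&=\xi_0,\\
\dd Y_t&=-f(t,X_t,Y_t,Z_t,\nu_t)\,\dd t+Z_t\,\dd W_t, & Y_T&=g(X_T,\PP_{X_T}),
\end{aligned}
\end{equation}
and the two flows of laws
\[
\nu_t=\PP_{(X_t,Y_t,Z_t)},\qquad \mu_t=\PP_{(X_t,Y_t)}.
\]
In mean field games and mean field control, these flows describe the population to which each agent responds.

Reisinger, Stockinger and Zhang \cite{RSZ} extended the path regularity theorem of Zhang \cite{Z04} to \eqref{eq:mv}. They assume Lipschitz coefficients and a Lipschitz decoupling field, that is, $Y_t=v(t,X_t)$ with $v$ Lipschitz in space. They obtain order $1/2$ for $(X,Y)$. They obtain the same order for $Z$, in an integrated sense, when $\sigma$ is $1/2$-H\"older in time and does not involve the law of $Z$. Their proof inserts $v$ and $\nu$ into the coefficients, and its main obstacle is that little is known about the time regularity of these two objects; see \cite[Remark 2.3 and Section 3]{RSZ}. We ask how regular they really are.

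The path estimates give $\cW_2(\mu_t,\mu_{t+h})\le C\sqrt h$. The law of a Brownian motion moves much more slowly than this away from $t=0$, because its density is smooth. For \eqref{eq:mv} there need not be a density, and the rank of $\sigma$ may vary arbitrarily. Nevertheless, under the above conditions on $\sigma$ and linear growth bounds that are uniform in time, we prove that
\begin{equation}\label{eq:intro1}
\cW_2(\mu_t,\mu_{t+h})\le C\,h\sqrt{\log(eT/h)}\qquad\text{locally in }(0,T),
\end{equation}
and that the decoupling field can be chosen with the same modulus in time (Theorem \ref{thm:point}). If the coefficients are merely measurable in time and in the law, then every partition $\Delta=\{0=t_0<\dots<t_N=T\}$ with mesh $|\Delta|$ still satisfies
\begin{equation}\label{eq:intro2}
\sum_{i=0}^{N-1}\int_{t_i}^{t_{i+1}}\cW_2^2(\mu_r,\mu_{t_i})\,\dd r\le C\,|\Delta|^2\log(eT/|\Delta|)
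\end{equation}
(Theorem \ref{thm:mean}). Both estimates are sharp, including the power of the logarithm. The second one shows that the $L^2$-regularity of $Z$ does not require Lipschitz dependence on the law: a H\"older exponent above $1/2$ in $\sigma$ suffices (Corollary \ref{cor:Z}). Finally, if the coefficients are Lipschitz in time and in the law and a contraction condition holds, then $\mu$ is locally Lipschitz and the full flow $\nu$ has order one locally in mean square (Theorem \ref{thm:lip}).

The regularity and discretization results for coupled systems that we know of, including the recent works \cite{RSTZ,XZ}, estimate the paths and give at most order $1/2$ for the laws. Higher order is available in three other settings. For uniformly elliptic diffusions with twice differentiable coefficients, Alfonsi, Jourdain and Kohatsu-Higa \cite{AJK} treat the Fokker--Planck equation as a continuity equation, and obtain Wasserstein bounds of order up to one for the Euler scheme. For degenerate diffusions started from a suitable density, Le Bris and Lions \cite{LL} estimate the derivatives of the density along the columns of $\sigma$. For degenerate Bellman equations whose coefficients are all Lipschitz in time, Buckdahn, Cannarsa and Quincampoix \cite{BCQ} and Buckdahn, Huang and Li \cite{BHL} prove by a time change that the value function is locally Lipschitz in time. We use all three ideas: the continuity equation for \eqref{eq:intro1} and \eqref{eq:intro2}, an entropy estimate in the spirit of \cite{LL} for \eqref{eq:intro2}, and the time change for Theorem \ref{thm:lip}. To our knowledge, \eqref{eq:intro1} and \eqref{eq:intro2} are new even for classical degenerate SDEs with Lipschitz coefficients.

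The main difficulty lies in \eqref{eq:intro1}. The Malliavin matrix may be singular, the coefficients have no second derivatives, and a time change loses too much when $\sigma$ is only H\"older in time. We instead move the noise of the last time step into the past, through intervals of doubling length. Each move uses a symmetry of Gaussian integration by parts that involves first derivatives only. There are about $\log(1/h)$ moves, and each leaves an error of order one in the velocity of the flow. The conditional means of these errors telescope, so their sum is essentially a martingale and has size $\sqrt{\log(1/h)}$. Moving the noise into the future instead gives the regularity of the decoupling field.

The results are stated in Section \ref{sec:results} and proved in Sections \ref{sec:point}--\ref{sec:lip}. Appendix \ref{sec:examples} contains the examples that show sharpness.

\medskip
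\noindent\textbf{Notation.}
We write $|\cdot|$ for Euclidean norms, $\I_n$ for the identity matrix, $\sigma^k$ for the $k$th column of $\sigma$ and $\sigma^*$ for its transpose. A random variable $U$ has law $\PP_U$ and $L^p$-norm $\|U\|_p$. The spaces $\cS^p$ and $\cH^p$ consist of progressively measurable processes, with norms $\|\sup_t|U_t|\|_p$ and $\|(\int_0^T|U_t|^2\dd t)^{1/2}\|_p$. We denote the $p$-Wasserstein distance by $\cW_p$. Measure arguments have a finite second moment $\|\eta\|_2^2$, and $\bar\eta$ is the $(x,y)$-marginal of a measure $\eta$ on $\R^n\times\R^m\times\R^{m\times d}$. Throughout, $\kappa=1+\|\xi_0\|_2$.

\section{Time regularity of the laws of coupled MV-FBSDEs}\label{sec:results}

Our basic assumption requires neither uniqueness for \eqref{eq:mv} nor continuity of the coefficients in time or in the law.

\begin{Assumption}\label{H1}
There are constants $L,L_v,M\ge0$ with the following properties.
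\begin{enumerate}
\item[(1)] The functions $b,\sigma,f,g$ are measurable and $L$-Lipschitz in $(x,y,z)$. For all $t$ and all measures $\eta,\vartheta$,
\begin{gather*}
|b(t,0,0,\eta)|+|f(t,0,0,0,\eta)|\le L(1+\|\eta\|_2),\\
|\sigma(t,0,0,\eta)|\le L(1+\|\bar\eta\|_2),\qquad |g(0,\vartheta)|\le L(1+\|\vartheta\|_2).
\end{gather*}
\item[(2)] The triple $(X,Y,Z)$ solves \eqref{eq:mv}, and $\|X\|_{\cS^2}+\|Y\|_{\cS^2}+\|Z\|_{\cH^2}\le M\kappa$.
\item[(3)] The solution has an $L_v$-Lipschitz decoupling field: a measurable $v:[0,T]\times\R^n\to\R^m$, $L_v$-Lipschitz in space, such that almost surely $Y_t=v(t,X_t)$ for all $t$.
\end{enumerate}
\end{Assumption}

\begin{Remark}
The hypotheses of \cite[Theorem 2.1]{RSZ} imply (H.\ref{H1}) as soon as the values of $b$ and $f$ at the origin are bounded in time, rather than square integrable. With this proviso, (H.\ref{H1}) covers the decoupled, small-time and monotone systems of \cite[Corollaries 2.3 and 2.4]{RSZ}. Some such bound is needed for \eqref{eq:intro1}, as the example $\dd X_t=b(t)\,\dd t$ shows. Below, $C$ denotes a constant that depends only on $T$, the dimensions, the constants in the assumptions, and the integrability exponent under consideration.
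\end{Remark}

The next assumption has two parameters, $\alpha\in(0,1/2]$ and $\gamma\in(0,1]$. It implies that $\sigma$ depends on $\eta$ only through $\bar\eta$.

\begin{Assumption}\label{H2}
For all $s,t,x,y,\eta,\eta'$,
\[
|\sigma(t,x,y,\eta)-\sigma(s,x,y,\eta')|\le L(1+|x|+|y|+\|\bar\eta\|_2)|t-s|^\alpha+L\big(\cW_2(\bar\eta,\bar\eta')+\cW_2(\bar\eta,\bar\eta')^\gamma\big).
\]
\end{Assumption}

The case $\alpha=1/2$, $\gamma=1$ is the condition on $\sigma$ in \cite[Theorem 2.1(3)]{RSZ}. For $0<h\le T$, put
\[
\omega_\alpha(h)=h^{\alpha+1/2}\quad\text{if }\alpha<1/2,\qquad \omega_{1/2}(h)=h\sqrt{\log(eT/h)}.
\]

\begin{Theorem}\label{thm:point}
Suppose that (H.\ref{H1}) holds, and that (H.\ref{H2}) holds with $\alpha\in(0,1/2]$ and $\gamma=1$. For $0\le s<t\le T$, write $h=t-s$.
\begin{enumerate}
\item[(1)] The solution has a $C$-Lipschitz decoupling field $u$ such that, for all $s<t$ and $x\in\R^n$,
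\[
|u(t,x)-u(s,x)|\le C(\kappa+|x|)\Big(\omega_\alpha(h)+\frac{h}{\sqrt{T-s}}\Big).
\]
\item[(2)] If $p\ge2$ and $\xi_0\in L^p$, then for all $s<t$,
\[
\cW_p(\mu_s,\mu_t)\le C(1+\|\xi_0\|_p)\Big(\omega_\alpha(h)+\frac h{\sqrt t}+\frac{h}{\sqrt{T-s}}\Big).
\]
\end{enumerate}
\end{Theorem}

Any two Lipschitz decoupling fields agree at time $t$ on the support of $\PP_{X_t}$. They are not determined elsewhere, so a choice is unavoidable in (1).

After averaging in time, the critical modulus $\omega_{1/2}$ holds under (H.\ref{H1}) alone. In particular, $\sigma$ may then depend on the law of $Z$.

\begin{Theorem}\label{thm:mean}
Suppose that (H.\ref{H1}) holds. Then every partition $\Delta=\{0=t_0<\dots<t_N=T\}$ satisfies
\begin{equation}\label{eq:mean}
\sum_{i=0}^{N-1}\int_{t_i}^{t_{i+1}}\cW_2^2(\mu_r,\mu_{t_i})\,\dd r\le C\kappa^2\,|\Delta|^2\log(eT/|\Delta|).
\end{equation}
\end{Theorem}

Let $\Pi_\Delta$ be the orthogonal projection in $\cH^2$ onto the processes that are constant and $\cF_{t_i}$-measurable on each $[t_i,t_{i+1})$. Theorem \ref{thm:mean} extends the $L^2$-regularity of $Z$ beyond the Lipschitz dependence on the law assumed in \cite{RSZ}.

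\begin{Corollary}\label{cor:Z}
Suppose that (H.\ref{H1}) holds, and that (H.\ref{H2}) holds with $\alpha=1/2$ and $\gamma>1/2$. Then $\|Z-\Pi_\Delta Z\|_{\cH^2}\le C\kappa|\Delta|^{1/2}$ for every partition $\Delta$.
\end{Corollary}

\begin{Remark}
Theorem \ref{thm:mean} also tells how often the interaction has to be updated in a simulation. Assume (H.\ref{H1}), and let the forward equation be a McKean--Vlasov SDE whose coefficients are Lipschitz in $(X_t,\PP_{X_t})$. Let $X^\Delta$ solve it with the law frozen at $\PP_{X^\Delta_{t_i}}$ on $[t_i,t_{i+1})$. Since $\cW_2(\PP_{X_r},\PP_{X^\Delta_{t_i}})\le\cW_2(\mu_r,\mu_{t_i})+\|X_{t_i}-X^\Delta_{t_i}\|_2$, Gronwall's lemma gives $\|X-X^\Delta\|_{\cS^2}\le C\kappa\,\omega_{1/2}(|\Delta|)$. The path estimates give only $C\kappa|\Delta|^{1/2}$.
\end{Remark}

The law of $Z$ behaves differently. If $b=f=0$, $\sigma=\sigma(t)$ and $g(x)=x$, then $Z_t=\sigma(t)$. Thus $\nu$ can be as rough in time as $\sigma$, and for order one we assume more.

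\begin{Assumption}\label{H3}
The functions $b$ and $f$ are $L$-Lipschitz in $\eta$ for $\cW_2$. Replacing $t$ by $s$ changes $b$, $\sigma$ and $f$ by at most $L(1+|x|+|y|+|z|+\|\eta\|_2)|t-s|$. There is $L_z\ge0$ with $L_zL_v<1$ such that
\[
|\sigma(t,x,y,\PP_{(U,V)})-\sigma(t,x,y,\PP_{(U',V')})|\le L\|U-U'\|_2+L_z\|V-V'\|_2
\]
for all $t,x,y$ and all square integrable $U,U'$ in $\R^n\times\R^m$ and $V,V'$ in $\R^{m\times d}$.
\end{Assumption}

\begin{Theorem}\label{thm:lip}
Suppose that (H.\ref{H1}) and (H.\ref{H3}) hold. There is $\ell_*>0$ such that, whenever $0<2h\le\ell\le\ell_*$ and $[t-2\ell,t+2\ell]\subset[0,T]$,
\[
\cW_2^2(\mu_t,\mu_{t+h})+\int_{t-\ell}^{t+\ell}\cW_2^2(\nu_r,\nu_{r+h})\,\dd r\le C\kappa^2\,\frac{h^2}{\ell}.
\]
\end{Theorem}

The following examples show the limits of these results. In them, $c$ denotes a positive constant.

\begin{Proposition}\label{prop:sharp}
Let $n=m=d=1$ and $T=2$. Each of the following occurs for an equation and a solution that satisfy (H.\ref{H1}), with bounded $\xi_0$.
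\begin{enumerate}
\item[(1)] (H.\ref{H2}) holds with $\alpha=1/2$ and $\gamma=1$, we have $1/2\le\sigma^2\le3/2$, and $\cW_1(\mu_1,\mu_{1+h})\ge c\,\omega_{1/2}(h)$ for all small $h$.
\item[(2)] For a given $\alpha<1/2$, (H.\ref{H2}) holds with $\gamma=1$, and $\cW_1(\mu_1,\mu_{1+h})\ge c\,\omega_\alpha(h)$ for all $h\le1$.
\item[(3)] The left side of \eqref{eq:mean} is at least $c|\Delta|^2\log(eT/|\Delta|)$ for all uniform partitions.
\item[(4)] For a given $\gamma<1/2$, (H.\ref{H2}) holds with $\alpha=1/2$, and $\|Z-\Pi_\Delta Z\|_{\cH^2}\ge c|\Delta|^\gamma$ for all uniform dyadic partitions.
\item[(5)] (H.\ref{H3}) holds except that $L_zL_v=1$, and $Z$ is any prescribed measurable function from $[0,T]$ to $[1,2]$.
\end{enumerate}
\end{Proposition}

\begin{Remark}
We do not know whether the logarithm is needed for the decoupling field in Theorem \ref{thm:point}(1). Nor do we know whether it is needed for the law when the H\"older exponent of $\sigma$ in time lies in $(1/2,1)$, or whether Corollary \ref{cor:Z} holds for $\gamma=1/2$.
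\end{Remark}

\section{Proof of Theorem \ref{thm:point}}\label{sec:point}

As in \cite{RSZ}, we first pass to a decoupled equation
\begin{equation}\label{eq:dec}
\dd X_t=\tilde b(t,X_t)\,\dd t+\tilde\sigma(t,X_t)\,\dd W_t,\qquad
\dd Y_t=-\tilde f(t,\Theta_t)\,\dd t+Z_t\,\dd W_t,\qquad Y_T=\tilde g(X_T).
\end{equation}
For $K\ge1$, we call \eqref{eq:dec} a \emph{$K$-system} if its coefficients are measurable, $K$-Lipschitz in the state variables, and bounded by $K$ when these variables vanish. We call it \emph{$\alpha$-regular} if moreover
\[
|\tilde\sigma(t,x)-\tilde\sigma(s,x)|\le K(1+|x|)|t-s|^\alpha .
\]
Dividing $\Theta$ by a constant $\lambda\ge1$ preserves both properties. In statements about $K$-systems, $C$ may depend on $K$.

Let $\Theta^{t,x}$ be the solution started from $x$ at time $t$, and let $u(t,x)=Y^{t,x}_t$ be the value function. We use the standard moment and stability estimates for Lipschitz SDEs and BSDEs \cite[Chapters 3--5]{Z17}. They show that $|u(t,0)|\le C$, and that $u(t,\cdot)$ is Lipschitz with a constant depending only on $T$, the dimensions and the Lipschitz constants. They also give $Y_t=u(t,X_t)$ for every square integrable initial value. Hence, for $s\le t$,
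\begin{equation}\label{eq:dpp}
u(s,x)=\E\Big[u(t,X_t^{s,x})+\int_s^t\tilde f(r,\Theta_r^{s,x})\,\dd r\Big].
\end{equation}
By the Cauchy--Schwarz inequality, and without any time regularity of the coefficients,
\begin{equation}\label{eq:half}
|u(t,x)-u(s,x)|\le C(1+|x|)|t-s|^{1/2}.
\end{equation}

We call a system \emph{smooth} if its coefficients and all their derivatives are bounded and $\tilde\sigma\tilde\sigma^*$ is uniformly elliptic. No constant $C$ will depend on these qualitative properties. For a smooth system with generator $\cL$, the function $u$ is smooth,
\begin{equation}\label{eq:pde}
\partial_tu+\cL u+\tilde f(t,x,u,\nabla u\,\tilde\sigma)=0,
\end{equation}
and $Z_t=(\nabla u\,\tilde\sigma)(t,X_t)$. This follows from \cite{PP} and parabolic regularity \cite{F}.

Every $K$-system is a limit of smooth ones. Extend its coefficients as constants in time outside $[0,T]$, compose them with the projection of the state variables onto the ball of radius $1/\eps$, and mollify in all variables at scale $\eps\le1$. Then append the columns $\eps\I_n$ to $\tilde\sigma$, with $n$ new independent Brownian motions, and let $\tilde f$ ignore the new columns of $z$. The result is a smooth $CK$-system, which is $\alpha$-regular if the original one is. For almost every $t$, the coefficients converge pointwise as $\eps\to0$. By stability, the solutions converge in $\cS^2\times\cS^2\times\cH^2$ and the value functions converge pointwise. In particular, every $K$-system satisfies
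\begin{equation}\label{eq:Zbound}
|Z_t|\le C|\tilde\sigma(t,X_t)|\qquad\dd t\otimes\dd\PP\text{-a.e.},
\end{equation}
where $C$ does not depend on the bounds at the origin; compare \cite[Proposition 3.4]{RSZ}.

\begin{Lemma}\label{lem:freeze}
Suppose that (H.\ref{H1}) holds. After changing $Z$ on a null set of times,
\begin{equation}\label{eq:apriori}
\|\Theta_t\|_2\le C\kappa,\qquad\|X_t-X_s\|_2+\|Y_t-Y_s\|_2\le C\kappa|t-s|^{1/2}
\end{equation}
for all $s,t$, and $\Theta/\kappa$ solves a $K$-system with $K\le C$. If (H.\ref{H2}) holds with $\gamma=1$, this system can be chosen $\alpha$-regular.
\end{Lemma}

\begin{proof}
The flow $\nu$ is measurable; see the proof of \cite[Lemma 3.1]{RSZ}. The triple $\Theta$ solves \eqref{eq:dec} with
\begin{equation}\label{eq:frozen}
(\tilde b,\tilde\sigma)(t,x)=(b,\sigma)(t,x,v(t,x),\nu_t),\qquad\tilde f(t,\cdot)=f(t,\cdot,\nu_t),\qquad\tilde g=g(\cdot,\PP_{X_T}),
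\end{equation}
and these coefficients are $C$-Lipschitz. Since $|v(t,0)|\le\|Y_t\|_2+L_v\|X_t\|_2\le C\kappa$, we have
\[
|\tilde\sigma(t,0)|+|\tilde g(0)|\le C\kappa,\qquad|\tilde b(t,0)|+|\tilde f(t,0)|\le C(\kappa+\|Z_t\|_2).
\]
Multiply $\tilde b$ and $\tilde f$ by the indicator of $\{t:\|Z_t\|_2\le k\}$, apply \eqref{eq:Zbound}, and let $k\to\infty$. By stability, \eqref{eq:Zbound} holds for $\Theta$. Thus $\|Z_t\|_2\le C\kappa$ for almost every $t$, and we set $Z_t=0$ at the other times. Now all coefficients are bounded by $C\kappa$ at the origin. This gives \eqref{eq:apriori} and the $K$-system.

By \eqref{eq:half} and scaling, the value function $u_1$ of \eqref{eq:frozen} is a $C$-Lipschitz decoupling field with $|u_1(t,x)-u_1(s,x)|\le C(\kappa+|x|)|t-s|^{1/2}$. Repeat the construction with $u_1$ in place of $v$. Under (H.\ref{H2}) with $\gamma=1$, the bounds \eqref{eq:apriori} show that the new diffusion coefficient satisfies $|\tilde\sigma(t,x)-\tilde\sigma(s,x)|\le C(\kappa+|x|)|t-s|^\alpha$.
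\end{proof}

From now on we omit the tildes when we discuss a $K$-system. The next lemma is the usual equation for the gradient of $u$ along the solution.

\begin{Lemma}\label{lem:P}
Let $X$ solve the forward equation of a smooth $K$-system on an interval $[a,T]$, with any square integrable initial value. Put $P_r=\nabla u(r,X_r)$ and $Q_r^k=(\nabla^2u\,\sigma^k)(r,X_r)$. Then
\[
\dd P_r=-R_r\,\dd r+\sum_kQ_r^k\,\dd W_r^k,\qquad|P|\le C,\qquad|R|\le C(1+|Q|),\qquad\|Q\|_{\cH^4}\le C.
\]
\end{Lemma}

\begin{proof}
Differentiate \eqref{eq:pde} and apply It\^o's formula. This gives the equation for $P$, with
\[
R=P\nabla b+\sum_kQ^k\nabla\sigma^k+\nabla_xf+\nabla_yf\,P+\sum_k\nabla_{z^k}f\,(Q^k+P\nabla\sigma^k).
\]
It is a linear BSDE whose coefficients and terminal value are bounded by $C$, so the standard $L^4$ estimate applies.
\end{proof}

We bound Wasserstein distances as follows. Let $p\ge2$, let $G_\theta$ be random vectors that are continuous in $L^p$ for $\theta\in[a,a']$, and let $U_\theta$ be jointly measurable. If $\frac{\dd}{\dd\theta}\E\psi(G_\theta)=\E[\nabla\psi(G_\theta)U_\theta]$ for all $\psi\in C_c^\infty$, then
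\begin{equation}\label{eq:AGS}
\cW_p(\PP_{G_a},\PP_{G_{a'}})\le\int_a^{a'}\|U_\theta\|_p\,\dd\theta.
\end{equation}
Indeed, the laws solve the continuity equation with velocity $\E[U_\theta\,|\,G_\theta=\cdot\,]$, and the $L^p$-norm of a velocity field bounds the speed of the curve in $\cW_p$ \cite[Theorem 8.3.1]{AGS}.

We now come to the main construction. Fix a smooth $\alpha$-regular $K$-system, a step $h>0$, an integer $N\ge1$ with $2^Nh\le T$, and $\theta\in[h,2h]$. Consider adjacent intervals $I_j=[t_j,t_{j+1}]\subset[0,T]$, $0\le j\le N$, whose lengths $\ell_0,\dots,\ell_N$ are
\[
\theta,\ h,\ 2h,\ 4h,\ \dots,\ 2^{N-1}h,
\]
either in this order or in the reverse order. Neighbouring lengths differ by a factor of at most $2$. With $\Lambda=\omega_\alpha(h)/h$, we have
\begin{equation}\label{eq:sums}
\sum_j(\ell_j^\alpha+\ell_j^{1/2})\le C,\qquad 1+\sqrt N+\Big(\sum_j\ell_j^{2\alpha-1}\Big)^{1/2}\le C\Lambda.
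\end{equation}
Let $\bar X_{t_0}$ be either $x$ or $X^{0,x}_{t_0}$, where $|x|\le1$. On the exceptional interval $I_j$ of length $\theta$, let $\dd\bar X_r=\sigma(r_*,\bar X_{t_j})\,\dd W_r$ for a fixed $r_*\in I_j$. On the other intervals, let $\bar X$ follow the forward equation. We call $\bar X$ a \emph{chain}.

Write $\E_j=\E[\,\cdot\,|\cF_{t_j}]$. For a Malliavin differentiable random vector $F$, with derivative $\mathbf D_rF$, put
\[
\delta_j=\frac{W_{t_{j+1}}-W_{t_j}}{\ell_j},\qquad D_jF=\frac1{\ell_j}\int_{I_j}\mathbf D_rF\,\dd r.
\]
The intervals $I_j$ and $I_{j+1}$ do not overlap. Gaussian integration by parts \cite[Section 1.2]{N} therefore shows that $\E_j[D_jF\,\delta_{j+1}]$ and $\E_j[D_{j+1}F\,\delta_j]$ both equal $\E_j[F\langle\delta_j,\delta_{j+1}\rangle]$. Consequently,
\begin{equation}\label{eq:swap}
\E_j[D_{j+1}F\,\delta_{j+1}]-\E_j[D_jF\,\delta_j]=\E_j\big[(D_{j+1}F-D_jF)(\delta_j+\delta_{j+1})\big].
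\end{equation}

For $j\le k$, let $J_{j,k}$ be the Jacobian of $\bar X_{t_k}$ with respect to $\bar X_{t_j}$. Put $A_j=D_j\bar X_{t_{j+1}}$, so that $D_j\bar X_{t_k}=J_{j+1,k}A_j$ for $k>j$. For every $q\ge2$,
\begin{equation}\label{eq:flow}
\E_j|J_{j,k}-\I_n|^q\le C(t_k-t_j)^{q/2},\quad|\E_jJ_{j,j+1}-\I_n|\le C\ell_j,\quad\|A_j-\sigma(t_j,\bar X_{t_j})\|_q\le C\ell_j^\alpha.
\end{equation}
The first two bounds follow from the linear equation for the Jacobian, whose coefficients are bounded by $C$. For the third, $A_j=\sigma(r_*,\bar X_{t_j})$ on the exceptional interval. On any other interval, $A_j$ is the average over $r\in I_j$ of the Jacobian from $r$ to $t_{j+1}$ applied to $\sigma(r,\bar X_r)$. In both cases the bound follows from $\alpha$-regularity and $\alpha\le1/2$.

For $0\le j<N$, define the $\cF_{t_{j+2}}$-measurable vectors
\[
V_j=(A_{j+1}-J_{j+1,j+2}A_j)(\delta_j+\delta_{j+1}).
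\]
When $\alpha=1/2$, the triangle inequality bounds their sum by $CN$. The following cancellation improves this to $C\sqrt N$.

\begin{Proposition}\label{prop:cancel}
For every chain and every $q\ge2$, we have $\|V_j\|_q\le C\ell_j^{\alpha-1/2}$ and $\big\|\sum_{j<N}V_j\big\|_q\le C\Lambda$.
\end{Proposition}

\begin{proof}
We have $\|\sigma(t_{j+1},\bar X_{t_{j+1}})-\sigma(t_j,\bar X_{t_j})\|_{2q}\le C\ell_j^\alpha$ and $\|\delta_j\|_{2q}\le C\ell_j^{-1/2}$. Together with \eqref{eq:flow}, this gives the first bound.

Put $a_j=\E_j[A_j\delta_j]$. Since $\E_j[\sigma(t_j,\bar X_{t_j})\delta_j]=0$, we also have $\|a_j\|_q\le C\ell_j^{\alpha-1/2}$. Identity \eqref{eq:swap} with $F=\bar X_{t_{j+2}}$ reads
\[
\E_jV_j=\E_ja_{j+1}-a_j-e_j,\qquad e_j=\E_j\big[(\E_{j+1}J_{j+1,j+2}-\I_n)A_j\delta_j\big],
\]
and $\|e_j\|_q\le C\ell_j^{1/2}$ by \eqref{eq:flow}. Thus $M_j=V_j-a_{j+1}+a_j+e_j$ is $\cF_{t_{j+2}}$-measurable, and it satisfies $\E_jM_j=0$ and $\|M_j\|_q\le C\ell_j^{\alpha-1/2}$. The $M_j$ with even indices form a martingale difference sequence, and so do those with odd indices. The inequalities of Burkholder and Minkowski give
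\[
\Big\|\sum_{j<N}M_j\Big\|_q\le C\Big(\sum_j\ell_j^{2\alpha-1}\Big)^{1/2}.
\]
Finally, $\sum_{j<N}V_j=\sum_{j<N}M_j+a_N-a_0-\sum_{j<N}e_j$, and \eqref{eq:sums} applies.
\end{proof}

A chain with decreasing lengths controls the law of the forward process.

\begin{Proposition}\label{prop:forward}
Consider a smooth $\alpha$-regular $K$-system, and let $X=X^{0,x}$ with $|x|\le1$. For $p\ge2$ and $0\le s<t=s+h\le T$,
\[
\cW_p(\PP_{X_s},\PP_{X_t})\le C\big(\omega_\alpha(h)+h\,t^{-1/2}\big).
\]
\end{Proposition}

\begin{proof}
If $s<2h$, then $t<3h$ and the bound $\|X_t-X_s\|_p\le C\sqrt h$ suffices. Otherwise, let $N$ be the largest integer with $2^Nh\le s$. Take the chain with
\[
t_j=s-2^{N-j}h\quad(0\le j\le N),\qquad t_{N+1}=t_N+\theta,\qquad r_*=t_N,\qquad\bar X_{t_0}=X_{t_0}.
\]
Then $t_N=s-h$ and $\ell_0>s/4\ge t/6$. The endpoint of the chain is
\[
G_\theta=X_{t_N}+\sigma(t_N,X_{t_N})(W_{t_N+\theta}-W_{t_N}),
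\]
and $\|G_\theta-X_{t_N+\theta}\|_p\le Ch^{\alpha+1/2}\le C\omega_\alpha(h)$. It remains to compare the laws of $G_h$ and $G_{2h}$.

Let $\psi\in C_c^\infty(\R^n)$ and $F=\psi(G_\theta)$. Writing the last Brownian increment as $\sqrt\theta$ times a standard Gaussian vector, we find
\[
\frac{\dd}{\dd\theta}\E\psi(G_\theta)=\tfrac12\E[\nabla\psi(G_\theta)A_N\delta_N]=\tfrac12\E[D_NF\,\delta_N].
\]
Take expectations in \eqref{eq:swap} and sum over $j<N$. By the chain rule, the last expression equals $\E[\nabla\psi(G_\theta)U_\theta]$, where
\[
2U_\theta=J_{1,N+1}A_0\delta_0+\sum_{j<N}J_{j+2,N+1}V_j.
\]
Since $t_{N+1}-t_{j+2}\le C\ell_j$, we have $\|(J_{j+2,N+1}-\I_n)V_j\|_p\le C\ell_j^\alpha$. Proposition \ref{prop:cancel} and \eqref{eq:sums} now give $\|U_\theta\|_p\le C(\ell_0^{-1/2}+\Lambda)$. The vector $U_\theta$ is continuous in $\theta$ and does not depend on $\psi$, so \eqref{eq:AGS} on $[h,2h]$ completes the proof.
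\end{proof}

A chain in the opposite order controls the value function.

\begin{Proposition}\label{prop:backward}
Consider a smooth $\alpha$-regular $K$-system. For $|x|\le1$ and $0\le s<t=s+h\le T$,
\[
|u(t,x)-u(s,x)|\le C\big(\omega_\alpha(h)+h\,(T-s)^{-1/2}\big).
\]
\end{Proposition}

\begin{proof}
If $T-t<2h$, use \eqref{eq:half}. Otherwise, let $N$ be the largest integer with $2^Nh\le T-t$. Take the chain with
\[
t_j=t+2^{j-1}h\quad(1\le j\le N+1),\qquad t_0=t_1-\theta,\qquad r_*=t_1,\qquad\bar X_{t_0}=x,
\]
and continue it up to time $T$ by the forward equation. Then $\ell_N>(T-t)/4\ge(T-s)/6$. Put $\phi(\theta)=\E u(t_1,\bar X_{t_1})$. By \eqref{eq:Zbound}, the integrand in \eqref{eq:dpp} is bounded by $C(1+|X_r^{s,x}|)$. Applying \eqref{eq:dpp} on $[t_0,t_1]$, we obtain
\[
|u(t_1-\theta,x)-\phi(\theta)|\le Ch^{\alpha+1/2}.
\]
As $t_1-h=t$ and $t_1-2h=s$, it suffices to prove that $|\phi'(\theta)|\le C(\Lambda+\ell_N^{-1/2})$ on $[h,2h]$.

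Let $P,Q,R$ be the processes of Lemma \ref{lem:P} for $\bar X$ on $[t_1,T]$, and put $q_j=\E[P_{t_{j+1}}A_j\delta_j]$ for $0\le j\le N$. Then $\phi'(\theta)=q_0/2$ and $|q_N|\le C\ell_N^{-1/2}$. Identity \eqref{eq:swap} with $F=u(t_{j+2},\bar X_{t_{j+2}})$ gives
\begin{equation}\label{eq:qdiff}
q_{j+1}-q_j=\E[P_{t_{j+2}}V_j]+\E[B_{j+1}A_j\delta_j],\qquad B_k=\E_k[P_{t_{k+1}}J_{k,k+1}]-P_{t_k}.
\end{equation}
We sum the two terms separately.

Let $\Xi=P_T+\int_{t_1}^TR_r\,\dd r$, so that $\|\Xi\|_2\le C$. We have $P_{t_{j+2}}=\E_{j+2}\Xi-\int_{t_1}^{t_{j+2}}R_r\,\dd r$. The last integral has $L^2$-norm at most $C\ell_j^{1/2}$, because $t_{j+2}-t_1\le4\ell_j$. Since $V_j$ is $\cF_{t_{j+2}}$-measurable, Proposition \ref{prop:cancel} yields
\[
\Big|\sum_{j<N}\E[P_{t_{j+2}}V_j]\Big|\le\|\Xi\|_2\Big\|\sum_{j<N}V_j\Big\|_2+C\sum_j\ell_j^\alpha\le C\Lambda.
\]

For $1\le k\le N$, put $\beta_k^2=\E\int_{I_k}(1+|Q_r|^2)\,\dd r$. Then $\sum_k\beta_k^2\le C$ and $\|P_{t_{k+1}}-P_{t_k}\|_2\le C\beta_k$. Write
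\[
B_k=-\E_k\int_{I_k}R_r\,\dd r+\E_k\big[(P_{t_{k+1}}-P_{t_k})(J_{k,k+1}-\I_n)\big]+P_{t_k}(\E_kJ_{k,k+1}-\I_n).
\]
By \eqref{eq:flow} and the conditional Cauchy--Schwarz inequality, each term has $L^2$-norm at most $C\ell_k^{1/2}\beta_k$. Since $\|A_j\delta_j\|_2\le C\ell_j^{-1/2}$,
\[
\sum_{j<N}\big|\E[B_{j+1}A_j\delta_j]\big|\le C\sum_{k=1}^N\beta_k\le C\sqrt N\le C\Lambda.
\]
Summing \eqref{eq:qdiff} gives $|q_0|\le|q_N|+C\Lambda$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
By approximation and the lower semicontinuity of $\cW_p$, Propositions \ref{prop:forward} and \ref{prop:backward} hold for every $\alpha$-regular $K$-system. Dividing the solution by $1+|x|$ extends them to all $x\in\R^n$, with an additional factor $1+|x|$ on the right.

Apply them to the $\alpha$-regular system of Lemma \ref{lem:freeze}, and undo the division by $\kappa$. The value function $u$ then satisfies (1). The law of $X_t$ is the mixture of the laws of $X_t^{0,x}$ with respect to $\PP_{\xi_0}$, and $\cW_p^p$ is jointly convex. Therefore
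\[
\cW_p(\PP_{X_s},\PP_{X_t})\le C(1+\|\xi_0\|_p)\big(\omega_\alpha(h)+h\,t^{-1/2}\big).
\]
Since $x\mapsto(x,u(s,x))$ is $C$-Lipschitz,
\[
\cW_p(\mu_s,\mu_t)\le C\,\cW_p(\PP_{X_s},\PP_{X_t})+\|u(t,X_t)-u(s,X_t)\|_p.
\]
Together with (1) and the bound $\|X_t\|_p\le C(1+\|\xi_0\|_p)$, this proves (2).
\end{proof}

\section{Proofs of Theorem \ref{thm:mean} and Corollary \ref{cor:Z}}\label{sec:mean}

Without time regularity of $\sigma$, the matrices $A_j$ of neighbouring intervals need not be close, so the chains are of no use. We perturb the initial value instead. A perturbation of size $\eps$ moves the flow by at most $C\eps$, and we show that the perturbed flow has kinetic energy at most $C\log(e/\eps)$.

\begin{proof}[Proof of Theorem \ref{thm:mean}]
We use Lemma \ref{lem:freeze}, convexity, scaling and approximation as in the last proof. It then suffices to prove \eqref{eq:mean}, without the factor $\kappa^2$, for a smooth $K$-system started from a point $x_0$ with $|x_0|\le1$.

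Let $\eps\in(0,1]$, and let $X^\eps$ solve the forward equation from $x_0+\eps\zeta$, where $\zeta$ is a standard Gaussian vector independent of $W$. The process $G_t=(X_t^\eps,u(t,X_t^\eps))$ satisfies
\begin{equation}\label{eq:perturb}
\cW_2(\PP_{G_t},\mu_t)\le C\eps.
\end{equation}
Since the system is smooth, $X^\eps_t$ has a smooth positive density $\rho(t,\cdot)$ with $\partial_t\rho=\cL^*\rho$. By Gaussian bounds \cite{A,F}, $\rho$ and its derivatives decay rapidly in space, and $\log\rho$ grows at most quadratically. We use these facts only to justify the integrations by parts below, by means of spatial cut-offs.

\emph{Step 1: an entropy estimate.} Put $S=\sigma^*\nabla\log\rho$, $\varphi(x)=1+|x|^2$ and $H(t)=\int\varphi\rho\log\rho\,\dd x$. Direct computation gives
\begin{align*}
\partial_t(\rho\log\rho)&=\cL^*(\rho\log\rho)+\rho\,\cL^*1-\tfrac12|S|^2\rho,\\
\cL^*1&=\sum_k\dv(\sigma^k\dv\sigma^k)+\tfrac12\sum_k\Big(\tr\big[(\nabla\sigma^k)^2\big]-(\dv\sigma^k)^2\Big)-\dv b.
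\end{align*}
Only the first sum in $\cL^*1$ contains second derivatives, and the other terms are bounded by $C$. One integration by parts removes these derivatives:
\[
\int\varphi\rho\,\dv(\sigma^k\dv\sigma^k)\,\dd x=-\int\dv\sigma^k\,\big(\varphi S^k+\langle\sigma^k,\nabla\varphi\rangle\big)\rho\,\dd x\le C\int\varphi(1+|S|)\rho\,\dd x.
\]
Moreover, $|\cL\varphi|\le C\varphi$, and each moment of $X^\eps$ is bounded by a constant $C$. Young's inequality gives
\[
H'(t)+\frac14\int\varphi|S|^2\rho\,\dd x\le C+C\int\varphi\rho|\log\rho|\,\dd x.
\]
The elementary inequality $-\rho\log\rho\le|x|\rho+e^{-|x|}$ shows that $H\ge-C$ and $\int\varphi\rho|\log\rho|\,\dd x\le H+C$. Also $\rho(0,\cdot)\le\eps^{-n}$, so $H(0)\le C\log(e/\eps)$. By Gronwall's lemma,
\begin{equation}\label{eq:fisher}
\int_0^T\!\!\int\varphi|S|^2\rho\,\dd x\,\dd t\le C\log(e/\eps).
\end{equation}

\emph{Step 2: the velocity.} The Fokker--Planck equation can be written as $\partial_t\rho+\dv(w\rho)=0$, where
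\[
w=b-\tfrac12\sum_k\big(\nabla\sigma^k\,\sigma^k+\sigma^k\dv\sigma^k\big)-\tfrac12\sigma S,\qquad|w|^2\le C\varphi\,(1+|S|^2).
\]
Hence \eqref{eq:AGS} applies to $G$ with $U_t=(w,\ \partial_tu+\nabla u\,w)(t,X_t^\eps)$. Let $Q$ be the process of Lemma \ref{lem:P} for $X^\eps$. Along $X^\eps$, the second order term in \eqref{eq:pde} equals $\frac12\sum_kQ^k\sigma^k$. Therefore $|\partial_tu(t,X_t^\eps)|\le C(1+|X_t^\eps|)(1+|Q_t|)$, and this process has $\cH^2$-norm at most $C$. With \eqref{eq:fisher}, we obtain $\int_0^T\|U_t\|_2^2\,\dd t\le C\log(e/\eps)$.

For $r\in[t_i,t_{i+1}]$, the bounds \eqref{eq:AGS} and \eqref{eq:perturb} give
\[
\cW_2^2(\mu_r,\mu_{t_i})\le C\eps^2+C|\Delta|\int_{t_i}^{t_{i+1}}\|U_t\|_2^2\,\dd t.
\]
Integrate in $r$, sum over $i$, and choose $\eps=|\Delta|/T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Z}]
For a $K$-system, put $\Sigma_r=\sigma(r,X_r)$. We first show, along the lines of \cite{Z04,RSZ}, that
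\begin{equation}\label{eq:ZSigma}
\|Z-\Pi_\Delta Z\|_{\cH^2}\le C\|\Sigma-\Pi_\Delta\Sigma\|_{\cH^2}+C(1+\|X_0\|_2)|\Delta|^{1/2}.
\end{equation}
By approximation we may take the system to be smooth, so that $Z=P\Sigma$. On $[t_i,t_{i+1})$, compare $Z$ with the adapted step process $P_{t_i}\Pi_\Delta\Sigma$. The difference is $P_{t_i}(\Sigma-\Pi_\Delta\Sigma)_r+(P_r-P_{t_i})\Sigma_r$. By Lemma \ref{lem:P},
\[
\E|(P_r-P_{t_i})\Sigma_r|^2\le C\,\E\Big[(1+|X_{t_i}|^2)\int_{t_i}^{t_{i+1}}(1+|Q_t|^2)\,\dd t\Big]+C\,\E|X_r-X_{t_i}|^2.
\]
Conditioning on $X_0$ and using the Cauchy--Schwarz inequality, we get
\[
\E\Big[\big(1+\sup_t|X_t|^2\big)\int_0^T(1+|Q_t|^2)\,\dd t\Big]\le C(1+\|X_0\|_2^2).
\]
Integration in $r$ and summation over $i$ now prove \eqref{eq:ZSigma}.

By Lemma \ref{lem:freeze}, \eqref{eq:ZSigma} applies to $\Theta/\kappa$. It remains to estimate $\Sigma_r=\sigma(r,X_r,Y_r,\nu_r)$, where $\sigma$ is again the coefficient in \eqref{eq:mv}. For $r\in[t_i,t_{i+1}]$, (H.\ref{H2}) and \eqref{eq:apriori} give $\|\Sigma_r-\Sigma_{t_i}\|_2\le C\kappa|\Delta|^{1/2}+L\cW_2(\mu_r,\mu_{t_i})^\gamma$. By Jensen's inequality and Theorem \ref{thm:mean},
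\[
\|\Sigma-\Pi_\Delta\Sigma\|_{\cH^2}\le C\kappa|\Delta|^{1/2}+C\big(\kappa\,\omega_{1/2}(|\Delta|)\big)^\gamma.
\]
Since $\gamma>1/2$ and $\kappa\ge1$, the right side is at most $C\kappa|\Delta|^{1/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lip}}\label{sec:lip}

We apply the time change method of \cite{BCQ,BHL} on a short window. There the decoupling field serves as a terminal condition and makes the equation stable.

Let $[a,a']=[t-2\ell,t+2\ell]$. Let $\tau$ be the increasing bijection of $[a,a']$ that equals $r+h$ for $r\in[t-\ell,t+\ell]$ and is affine on the two remaining intervals. Then $|\tau(r)-r|\le h$ and $|\tau'-1|\le h/\ell\le1/2$. The process
\[
\bar W_r=\int_a^{\tau(r)}\tau'(\tau^{-1}(s))^{-1/2}\,\dd W_s,\qquad r\in[a,a'],
\]
is a Brownian motion independent of $\cF_a$. Together with $\cF_a$, it generates the filtration $(\cF_{\tau(r)})_r$. Thus $\Theta_{\tau(\cdot)}$ is a nonanticipating functional of $\cF_a$ and $\bar W$.

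Evaluate this functional at $W-W_a$ in place of $\bar W$. We obtain an $(\cF_r)$-adapted process $\hat\Theta=(\hat X,\hat Y,\hat Z)$ with the same law as $\Theta_{\tau(\cdot)}$, and
\begin{align*}
\dd\hat X_r&=\tau'\,b(\tau,\hat X_r,\hat Y_r,\PP_{\hat\Theta_r})\,\dd r+\sqrt{\tau'}\,\sigma(\tau,\hat X_r,\hat Y_r,\PP_{\hat\Theta_r})\,\dd W_r,&\hat X_a&=X_a,\\
\dd\hat Y_r&=-\tau'f(\tau,\hat\Theta_r,\PP_{\hat\Theta_r})\,\dd r+\sqrt{\tau'}\,\hat Z_r\,\dd W_r,&\hat Y_{a'}&=v(a',\hat X_{a'}).
\end{align*}
By (H.\ref{H3}) and \eqref{eq:apriori}, replacing $\tau(r)$ by $r$ and $\tau'$ by $1$ changes each of the four integrands by at most $C\kappa h/\ell$ in $L^2(\PP)$, for almost every $r$.

Put
\[
e_X=\sup_{[a,a']}\|\hat X_r-X_r\|_2,\qquad e_Y=\sup_{[a,a']}\|\hat Y_r-Y_r\|_2,\qquad e_Z^2=\int_a^{a'}\|\hat Z_r-Z_r\|_2^2\,\dd r,
\]
and let $E=\sqrt\ell\,(e_X+e_Y+e_Z)+\kappa h/\sqrt\ell$. Subtracting the forward equations and using It\^o's isometry gives
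\[
e_X\le L_ze_Z+CE.
\]
Subtracting the backward equations gives, for every $r\in[a,a']$,
\[
\Big\|\hat Y_r-Y_r+\int_r^{a'}(\hat Z_s-Z_s)\,\dd W_s\Big\|_2\le L_ve_X+CE.
\]
The stochastic integral is orthogonal to $\hat Y_r-Y_r$, so $\max(e_Y,e_Z)\le L_ve_X+CE$. Since $L_zL_v<1$, it follows that $e_X+e_Y+e_Z\le CE$. For $\ell_*$ small enough, this yields $e_X+e_Y+e_Z\le C\kappa h/\sqrt\ell$. Finally, $(\hat X_t,\hat Y_t)$ has law $\mu_{t+h}$, and $\hat\Theta_r$ has law $\nu_{r+h}$ for almost every $r\in[t-\ell,t+\ell]$. \qed

\appendix
\section{Proof of Proposition \ref{prop:sharp}}\label{sec:examples}

In all the examples, $f=0$, $g(x)=x$, $b$ is constant and $\sigma$ is bounded. Thus $v(t,x)=x+b(T-t)$ is a $1$-Lipschitz decoupling field. Unless stated otherwise, $b=0$ and $\xi_0=0$.

\medskip
\noindent(1) We prescribe the density and read off the diffusion coefficient. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,\infty)$. With $s_j=4^j(t-1)$, define
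\begin{align*}
\rho(t,x)&=1+\eps\sum_{j\ge1}2^{-j}\chi(s_j)e^{-s_j/2}\cos(2^jx),\\
k(t,x)&=-2\eps\sum_{j\ge1}2^{-j}\chi'(s_j)e^{-s_j/2}\cos(2^jx).
\end{align*}
Fix $\eps>0$ so small that $|\rho-1|\le1/2$ and $|k|\le1/4$. Put $\sigma=\sqrt{1+k/\rho}$, so that $1/2\le\sigma^2\le3/2$. Termwise differentiation gives, for $t\ne1$,
\begin{equation}\label{eq:FPex}
\partial_t\rho=\tfrac12\partial_{xx}(\rho+k)=\tfrac12\partial_{xx}(\sigma^2\rho),\qquad\rho(0,\cdot)=1.
\end{equation}

The function $k$ vanishes outside the disjoint time windows $4^{-j}\le1-t\le2\cdot4^{-j}$. On the $j$th window, only the first $j$ terms of $\rho$ are present. Hence on that window
\[
|k|\le C2^{-j},\qquad|\partial_xk|\le C,\qquad|\partial_x\rho|\le Cj,\qquad|\partial_tk|+|\partial_t\rho|\le C2^j.
\]
It follows that $|\partial_x\sigma|\le C$, and that $|\partial_t\sigma|\le C(1-t)^{-1/2}$ for $t<1$. Moreover, $\sigma\to1$ uniformly as $t\uparrow1$, and $\sigma=1$ for $t\ge1$. So $\sigma$ is Lipschitz in $x$ and $1/2$-H\"older in $t$.

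Let $\xi_0$ be uniform on $[0,2\pi]$. The coefficient $\sigma$ is $2\pi$-periodic in $x$ and smooth for $t<1$. By \eqref{eq:FPex}, the variable $X_t$ modulo $2\pi$ has density $\rho(t,\cdot)/(2\pi)$ for $t<1$. This extends to $t=1$ by continuity, and to $t>1$ by the heat equation. Now $\rho(1,\cdot)-\rho(1+h,\cdot)=\Phi'$, where
\[
\Phi(x)=\eps\sum_{j\ge1}4^{-j}\big(1-e^{-4^jh/2}\big)\sin(2^jx).
\]
Since $\Phi$ is odd and periodic, there is a periodic $1$-Lipschitz function $\psi$ with $\psi'=-\operatorname{sign}\Phi$ almost everywhere. Therefore
\[
\cW_1(\mu_1,\mu_{1+h})\ge\E\psi(X_1)-\E\psi(X_{1+h})=\frac1{2\pi}\int_0^{2\pi}|\Phi|\,\dd x.
\]
On trigonometric series with frequencies $2^j$, the $L^1$- and $L^2$-norms are equivalent \cite[Chapter V, Theorem 8.20]{Zy}. Every coefficient of $\Phi$ with $4^jh\le1$ is at least $\eps h/4$. By Parseval's identity, the right side is at least $ch\sqrt{\log(1/h)}$ for $h\le1/4$.

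\medskip
\noindent(2) Take $\sigma(t)=\max(t-1,0)^\alpha$. Then $X_1=0$, while $X_{1+h}$ is a centred Gaussian variable with variance $h^{2\alpha+1}/(2\alpha+1)$.

\medskip
\noindent(3) Take $\sigma=1$. For $s<r$, we have $\cW_2^2(\mu_r,\mu_s)=2(\sqrt r-\sqrt s)^2\ge(r-s)^2/(2r)$. For a uniform partition with $N$ steps, the left side of \eqref{eq:mean} is therefore at least $\frac16|\Delta|^2\sum_{i=1}^Ni^{-1}$.

\medskip
\noindent(4) Take $b=1$ and $\sigma(\eta)=k(\int x\,\dd\eta)$, where $k(r)=\sum_{j\ge0}2^{-j\gamma}\cos(2^j\pi r)$. This Weierstrass function is bounded and $\gamma$-H\"older. Since $\E X_t=t$, we have $Z_t=k(t)$. For the uniform partition with $|\Delta|=2^{1-j}$, the unit vector $\cos(2^j\pi\,\cdot)$ of $L^2(0,2)$ is orthogonal to all step functions. Hence $\|Z-\Pi_\Delta Z\|_{\cH^2}\ge2^{-j\gamma}$.

\medskip
\noindent(5) Let $\sigma(\eta)$ be the point of $[1,2]$ closest to $\int z\,\dd\eta$, so that $L_z=L_v=1$. For every measurable $k:[0,T]\to[1,2]$, the processes $X_t=Y_t=\int_0^tk(r)\,\dd W_r$ and $Z_t=k(t)$ solve \eqref{eq:mv}. \qed

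\end{document}
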